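\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Econc}{\mathcal{E}_{\mathrm{conc}}}
\newcommand{\gapmin}{\Delta_{\min}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\Zopt}{Z_{\mathrm{opt}}}
\newcommand{\Zsub}{Z_{\mathrm{sub}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\allowdisplaybreaks

\title{$Q$-learning with Horizon-Optimal Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the optimal horizon dependence of logarithmic regret for model-free algorithms in episodic tabular reinforcement learning. We give an optimistic $Q$-learning algorithm with $\widetilde{\cO}(SAH)$ memory and expected regret
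$\cO\big(H^3SA\,(1/\gapmin+\log^3(SAH))\log(SAT)\big)$,
for $S$ states, $A$ actions, horizon $H$, $T$ steps and minimum sub-optimality gap $\gapmin$. The horizon factor multiplying $SA/\gapmin$ was $H^6$ in [Yang, Yang and Du 2021] and $H^5$ in the best later model-free result. Our bound matches the asymptotic lower bound up to an absolute constant when $\gapmin\le1/\log^3(SAH)$. We also obtain the same leading term with $\cO(SAH)$ memory, and we reduce $H^6$ to $H^5$ for the unmodified UCB-Hoeffding algorithm.
\end{abstract}

\section{Introduction}

$Q$-learning stores estimates of values and never forms an estimate of the transition kernel. Its memory is therefore linear in the number of states, whereas a transition model takes quadratic space. A basic question in reinforcement learning (RL) is whether this saving must be paid for in regret.

For the leading term of the worst-case regret, it need not be. After the first $\sqrt T$-type bound of \citet{jin}, the minimax rate was reached by model-free algorithms up to logarithmic factors \citep{zzj,li}.

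The picture is less complete when sub-optimal actions are separated from optimal ones by a gap $\gapmin$. \citet{yang} proved that $Q$-learning with UCB-Hoeffding has regret $\cO(H^6SA\log(SAT)/\gapmin)$, and asked whether reference value functions could reduce the power of $H$. \citet{zheng} reduced it to $H^5$, which is the best model-free result we know of. The lower bound has order $H^3$, and a model-based algorithm attains that order up to logarithmic factors and an additive term quadratic in $S$ \citep{chen}. This leaves a factor $H^2$ between the two classes of algorithms.

\paragraph{Our Contributions}
We remove this factor. Our main algorithm has memory linear in $S$, is given no information about the gaps, and has expected regret
\[
\cO\Big(H^3SA\Big(\frac1{\gapmin}+\log^3(SAH)\Big)\log(SAT)\Big).
\]
This follows from a finer bound in which each sub-optimal action is charged its own one-step variance divided by its own gap.

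Second, we give two results with $\cO(SAH)$ memory, without logarithmic overhead. The algorithm analyzed by \citet{yang} already has regret $\cO(H^6SA\log(SAT)/(H\gapmin))$, a factor $H$ below their bound. A variant of our algorithm attains the optimal leading term at the price of a larger additive term. Table~\ref{tab} collects these bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Leading term & Additive term & Memory\\
\midrule
\citet{yang} & $H^6SA/\gapmin$ & none & $\cO(SAH)$\\
\citet{zheng} & $H^5SA/\gapmin$ & $H^{6.5}SA$ & $\cO(SAH)$\\
\citet{chen}, model-based & $H^3SA/\gapmin$ & $H^4SA\max\{S,H\}$ & $\cO(S^2AH)$\\
\midrule
Theorem~\ref{thm:main} & $H^3SA/\gapmin$ & $H^3SA$ & $\widetilde\cO(SAH)$\\
Theorem~\ref{thm:hoeff} & $H^5SA/\gapmin$ & none & $\cO(SAH)$\\
Theorem~\ref{thm:strict} & $H^3SA/\gapmin$ & $H^6SA$ & $\cO(SAH)$\\
\midrule
Lower bound & $H^3SA/\gapmin$ & & any\\
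\bottomrule
\end{tabular}
\caption{Regret bounds in the worst case over MDPs with given $S,A,H,\gapmin$. Logarithms are omitted from the two regret columns.}
\label{tab}
\end{table}

\paragraph{Main Challenges}
The $H^6$ bound loses a factor $H$ in three places. The Hoeffding bonus ignores the law of total variance. The counting argument treats each layer separately, so the same bonus is charged to up to $H$ layers. Finally, after $n$ visits the update effectively uses only the last $n/H$ samples, because older targets are out of date.

Reference functions address the third loss. In existing algorithms, however, the reference changes while its mean is being estimated, and the resulting bias produces a large additive term. Giving each state-action pair a frozen copy of the value function would remove this bias, but would take quadratic memory.

\paragraph{Technique Overview}
We replace counting by a \emph{potential} argument. We construct a tolerance $U\le\gapmin/4$ and track the amount by which the value estimate exceeds $V^*+U$. A sub-optimal action lowers this potential by half its gap, so a single recursion over the layers bounds the whole regret. The tolerance is spread along optimal trajectories in proportion to the variance.

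The algorithm has two new components. First, each state keeps logarithmically many dated values, so a state-action pair can freeze an entire reference function by remembering one date. Second, the later decrease of the value function is split into dyadic increments, using snapshots shared by all pairs. The pairs may be visited at arbitrary and unrelated rates. Because the value function is monotone, the cost of estimating the increments can be bounded without reference to those rates.

\paragraph{Organization}
Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:pre} describes the setting and the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:conc} lists open questions. The other proofs are in the appendix.

\subsection{Related Work}\label{sec:rel}

\paragraph{Gap-independent Model-free RL}
The reference-advantage decomposition was brought to online $Q$-learning by \citet{zzj}, following variance-reduced methods for simulators \citep{sidford}. \citet{li} used lower confidence bounds to settle the reference early, an idea we borrow for Theorem~\ref{thm:strict}. \citet{menard} correct out-of-date targets with a separate past value function for each pair, using $\cO(S^2AH)$ memory.

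Dyadic decomposition of a running sum is classical \citep{fenwick}. The recent preprint \citet{dyadic} applies it to value increments, with one snapshot per scale, inside a variance-reduced value iteration. That is the closest precedent for our second component. It concerns sample complexity, while we control gap-dependent regret along the learner's own trajectories.

\paragraph{Sub-optimality Gap}
\citet{sj} proved non-asymptotic logarithmic regret for a model-based algorithm and introduced clipping. \citet{chen} sharpened the horizon dependence, using a variance-aware clipping for optimal actions. Our potential adapts these ideas to bootstrapped estimates.

Among model-free algorithms, bounds involving the individual gaps were given by \citet{xu} for multi-step bootstrapping, by \citet{fine} for UCB-Hoeffding and a corrected version of the former algorithm, and by \citet{bern} for a Bernstein bonus. When all gaps are of order $\gapmin$, these bounds have worst-case order $H^6SA/\gapmin$. \citet{lowcost} match the $H^5$ bound of \citet{zheng} with few policy switches. For linear MDPs of dimension $d$, \citet{linear} obtain $\widetilde\cO(d^2H^3/\gapmin+d^6H^5)$, whose leading term is quadratic in $SA$ in the tabular case.

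\section{Preliminaries}\label{sec:pre}

\paragraph{Episodic MDP}
We use the setting of \citet{yang}. There are $S$ states, $A$ actions and $H$ layers. A \emph{triple} $z=(h,x,a)$ has a deterministic reward $r_z\in[0,1]$ and a next-state distribution $P_z$. We write $P_zf=\E_{y\sim P_z}f(y)$ and $b_+=\max\{b,0\}$. The optimal values satisfy
\[
Q^*(z)=r_z+P_zV^*_{h+1},\qquad V_h^*(x)=\max_aQ^*(h,x,a),\qquad V^*_{H+1}=0 .
\]
In episode $k\in[K]$ an adversary selects $x_1^k$, and the learner follows a policy $\pi^k$ through triples $z_h^k=(h,x_h^k,a_h^k)$. The number $K\ge2$ is known, $T=KH$, and
\[
\regret(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(x_1^k).
\]
As in \citet{yang}, an algorithm is called \emph{model-free} if its memory is at most linear in $S$. We count memory in stored numbers and state all logarithmic factors in the theorems.

\paragraph{Sub-optimality Gap and Variance}
Our bounds use the following quantities.

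\begin{definition}[Sub-optimality Gap]
The gap of $z=(h,x,a)$ is $\Delta_z=V_h^*(x)-Q^*(z)$. Let $\Zopt=\{z:\Delta_z=0\}$ and $\Zsub=\{z:\Delta_z>0\}$. We assume $\Zsub\neq\emptyset$, since otherwise there is no regret, and set $\gapmin=\min_{z\in\Zsub}\Delta_z$.
\end{definition}

\begin{definition}[Variance]
Let $\sigma_z^2$ be the variance of $V^*_{h+1}$ under $P_z$. Set $W_{H+1}=0$,
\[
W_h(x)=\max_{a:\,z=(h,x,a)\in\Zopt}\big\{\sigma_z^2+P_zW_{h+1}\big\},\qquad W^*=\max_{h,x}W_h(x).
\]
\end{definition}

By the law of total variance, $W_h(x)$ is the variance of the return from $(h,x)$ under the optimal policy attaining these maxima. Hence $W^*\le H^2/4$. Also $\sigma_z^2\le H^2/4$. We use three logarithmic quantities, the last only in the analysis:
\[
\iota=\lceil4\log(2SAT)\rceil,\qquad L=\lfloor\log_2(SAH)\rfloor+1,\qquad\Lambda=\log(2SAH^2/\gapmin).
\]

\paragraph{$Q$-learning with Dated References}
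Algorithm~\ref{alg} acts greedily with respect to a non-increasing table $Q$. It has four ingredients.

\emph{Checkpoints.} Whenever the number of visits to $(h,x)$ reaches $1,2,4,\dots$, we record the episode index and the value $V_h(x)$. The initial value is recorded with index $0$. Let $R_h^k(x)$ be the last value recorded before episode $k$. At any later time, $R_h^k$ can be evaluated from the index $k$ alone.

\emph{Phases.} Let $m_l=2^l\iota$ and $n_l=Hm_l$. Phase $l\ge0$ of a triple $z$ in layer $h$ consists of its visits number $n_l+1,\dots,2n_l$. For $l\ge1$, the \emph{reference} of phase $l$ is $R_{z,l}=R_{h+1}^k$, where $k$ is the episode of visit number $n_{l-1}$. We evaluate it at the $n_{l-1}$ next states seen in phase $l-1$. With $\hat\mu$ the sample mean and $\hat\varsigma^2$ the unbiased sample variance of these values, we set
\begin{equation}\label{eq:mubar}
\bar\mu_{z,l}=\hat\mu+\hat\varsigma\sqrt{2\iota/n_{l-1}}+4H\iota/n_{l-1}.
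\end{equation}

\emph{Snapshots.} For each layer $h$ and each $l\ge1$ there is one clock, shared by the triples of that layer. It starts at $0$. It advances by one each time some triple of the layer completes another $m_l$ visits of its phase $l$, so it never exceeds $SAH$. When it advances to $t$, it stores the current $V_{h+1}$ as $F_t$. We put $F_0\equiv H$.

For $u\ge1$, let $u^-$ be $u$ with its lowest nonzero binary digit cleared. Define $\cC(0)=\emptyset$ and $\cC(t)=\{t\}\cup\cC(t^-)$. For example, $\cC(11)=\{8,10,11\}$. We call the elements of $\cC(t)$ \emph{nodes}; there are at most $L$ of them. A node $u$ belongs to $\cC(t)$ exactly when $u\le t<u+(u-u^-)$. At reading $t$, only the snapshots indexed by $\cC(t)$ are kept.

\emph{Increments.} For a triple $z$ in phase $l\ge1$, use the snapshots of clock $(h,l)$ to define
\begin{equation}\label{eq:tele}
G_t=\min\{R_{z,l},F_t\},\quad D_u=G_{u^-}-G_u\ge0,\qquad\text{so that}\quad\sum_{u\in\cC(t)}D_u=R_{z,l}-G_t .
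\end{equation}
At a visit with clock reading $t$ and next state $y$, the triple collects $D_u(y)$ for each $u\in\cC(t)$. Let $c_u\ge1$ and $\hat d_u$ be the number and the mean of the values it has collected for $u$ in this phase. The \emph{candidate} value at this visit is
\begin{equation}\label{eq:q}
q=r_z+\bar\mu_{z,l}-\sum_{u\in\cC(t)}\ell_u,\qquad\ell_u=\Big(\sqrt{\hat d_u}-\sqrt{H\iota/c_u}\Big)_+^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{$Q$-learning with Dated References}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $Q\equiv H$, $V_h\equiv H$ for $h\le H$, $V_{H+1}\equiv0$, and all clocks at $0$.
\For{episode $k\in[K]$}
\For{step $h\in[H]$}
\State In state $x$, take $a\in\arg\max_{a'}Q(h,x,a')$ and observe the reward and next state $y$.
\State Let $z=(h,x,a)$, and let $j$ be the number of visits to $z$, including this one.
\If{$j$ lies in a phase $l\ge1$}
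\State Read $t$ from clock $(h,l)$ and collect $D_u(y)$ for all $u\in\cC(t)$.
\State $Q(z)\gets\min\{Q(z),q_+\}$, with $q$ from \eqref{eq:q}.
\State If $m_l$ divides $j$, advance the clock and store $F_{t+1}\gets V_{h+1}$.
\EndIf
\State If $j$ lies in a phase $l\ge0$, add $R_{z,l+1}(y)$ to the sample defining $\bar\mu_{z,l+1}$.
\State If $j=n_l$ for some $l\ge0$, fix $R_{z,l+1}=R^k_{h+1}$ by storing $k$.
\State $V_h(x)\gets\max_{a'}Q(h,x,a')$, and record a checkpoint if one is due.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A triple keeps running sums only for the nodes of its latest visit, so it stores $\cO(L)$ numbers. Each $(h,x)$ has $\cO(\log K)$ checkpoints. Each layer has $\cO(\log K)$ clocks in use, with at most $L$ snapshots each. The total memory is $\cO(SH(A+\log K)L)$.

\section{Main Theoretical Results}\label{sec:main}

\paragraph{Main Result for Episodic MDP}
Our main theorem bounds the regret of Algorithm~\ref{alg}. Throughout, $\cO(\cdot)$ hides only absolute constants, which we have not optimized.

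\begin{theorem}[Horizon-Optimal Logarithmic Regret of $Q$-learning]\label{thm:main}
Algorithm~\ref{alg} uses $\cO(SH(A+\log K)L)$ memory and satisfies
\begin{equation}\label{eq:fine}
\E[\regret(K)]\le\cO\Bigg(\bigg(\sum_{z\in\Zsub}\frac{\sigma_z^2}{\Delta_z}+\frac{|\Zopt|\,W^*}{\gapmin}+H^3SAL^2\Lambda\bigg)\log(SAT)\Bigg).
\end{equation}
In particular,
\begin{equation}\label{eq:coarse}
\E[\regret(K)]\le\cO\Big(H^3SA\Big(\frac1{\gapmin}+\log^3(SAH)\Big)\log(SAT)\Big).
\end{equation}
\end{theorem}

The algorithm adapts to the gaps and variances without knowing them. In a deterministic MDP the first two terms of \eqref{eq:fine} vanish, and the bound depends on the gap only through $\log(1/\gapmin)$. The variance-aware model-free bounds of \citet{zheng} and \citet{bern} give $\gapmin^{-1/3}$ in that case.

The leading term of \eqref{eq:coarse} cannot be improved with any amount of memory. This is known in substance \citep{sj,chen}. Appendix~\ref{app:lower} verifies it under the present conventions.

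\begin{proposition}[Lower Bound]\label{prop:lower}
Let $S\ge3$, $A\ge2$, $H\ge2$ and $0<\Delta\le H/8$. There are an MDP with $\gapmin=\Delta$ and a sequence of initial states with the following property. Every algorithm whose expected regret is at most $K^{o(1)}$ on all MDPs satisfies, on this one,
\[
\liminf_{K\to\infty}\frac{\E[\regret(K)]}{\log K}=\Omega\Big(\frac{H^3SA}{\gapmin}\Big).
\]
\end{proposition}

Thus, as $K\to\infty$, the bound \eqref{eq:coarse} is optimal up to an absolute constant if $\gapmin\le1/\log^3(SAH)$. It is optimal up to a factor $\log^3(SAH)$ if $\gapmin\le1$, which holds, for instance, whenever the last layer has a sub-optimal action.

We next compare with the model-based bound of \citet{chen}, which is
\[
\widetilde\cO\Bigg(\bigg(\sum_{z\in\Zsub}\frac{\min\{H^2\log K,\mathrm{Var}^c\}}{\Delta_z}+\frac{|\Zopt|\min\{H^2,\mathrm{Var}^c\}}{\gapmin}+H^4SA\max\{S,H\}\bigg)\log K\Bigg).
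\]
Here $\mathrm{Var}^c$ is a conditional total variance maximized over all policies. In \eqref{eq:fine}, a sub-optimal triple contributes only its one-step variance, and $W^*$ involves only optimal policies. Our additive term is smaller by a factor $H\max\{S,H\}$, up to logarithms. Their result, on the other hand, holds with high probability and allows random rewards with bounded total.

\paragraph{Results with $\cO(SAH)$ Memory}
The potential argument alone improves the theorem of \citet{yang} for the same algorithm.

\begin{theorem}[Sharper Bound for UCB-Hoeffding]\label{thm:hoeff}
$Q$-learning with UCB-Hoeffding satisfies
\[
\E[\regret(K)]\le\cO\Bigg(\bigg(\sum_{z\in\Zsub}\frac{H^3}{\Delta_z}+\frac{H^4|\Zopt|}{\gapmin}\bigg)\log(SAT)\Bigg)\le\cO\Big(\frac{H^5SA}{\gapmin}\log(SAT)\Big).
\]
\end{theorem}

The bound of the same form in \citet{fine} has $H^5$ in both terms of the middle expression; that paper also has a layer-by-layer refinement. Our last result shows that the optimal leading term does not require logarithmic factors in the memory.

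\begin{theorem}[Optimal Leading Term with $\cO(SAH)$ Memory]\label{thm:strict}
The variant of Algorithm~\ref{alg} in Appendix~\ref{app:strict} uses $\cO(SAH)$ memory. It satisfies the bound of Theorem~\ref{thm:hoeff}, and also
\[
\E[\regret(K)]\le\cO\Bigg(\bigg(\sum_z\frac{H^2}{\max\{\Delta_z,\gapmin\}}+H^6SA\Lambda\bigg)\log(SAT)\Bigg).
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Notations}
Let $Q^k$ and $V_h^k$ be the tables at the start of episode $k$. On every sample path, $Q^k$, $V_h^k$ and $R_h^k$ take values in $[0,H]$ and are non-increasing in $k$. At step $h$ of episode $k$, the table $V_{h+1}$ still equals $V_{h+1}^k$. When a triple is fixed, $k_j$ is the episode of its $j$-th visit, and $\sum_j$ runs over its visits in the $K$ episodes. We often use
\begin{equation}\label{eq:clip}
\sum_{c\ge1}\big(a/\sqrt c-b\big)_+\le\sup_{N\ge0}\big(2a\sqrt N-bN\big)\le a^2/b\qquad(a\ge0,\ b>0).
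\end{equation}

\paragraph{The Potential}
We start from the standard identity \citep[Eq.~(1)]{yang}
\begin{equation}\label{eq:decomp}
\E[\regret(K)]=\E\sum_{k=1}^K\sum_{h=1}^H\Delta_{z_h^k}.
\end{equation}
Define a \emph{tolerance} for each state and a \emph{slack} for each triple by
\begin{equation}\label{eq:U}
U_h(x)=\frac{\gapmin}8\Big(\frac{W_h(x)}{W^*}+\frac{H+1-h}H\Big),\qquad
\epsilon_z=\begin{cases}\dfrac{\gapmin}8\Big(\dfrac{\sigma_z^2}{W^*}+\dfrac1H\Big),&z\in\Zopt,\\[2mm]\Delta_z/4,&z\in\Zsub.\end{cases}
\end{equation}
Ratios with denominator $W^*$ are read as $0$ if $W^*=0$. We have $0\le U_h\le\gapmin/4$ and $\epsilon_z\ge\gapmin/(8H)$. For a function $f$ on states and a number $q$, the \emph{potential} and the \emph{excess} are
\[
\phi_h(f)=(f-V_h^*-U_h)_+,\qquad\exc_z(q)=\big(q-Q^*(z)-P_zU_{h+1}-\epsilon_z\big)_+ .
\]
Both are non-decreasing in their argument. The excess pays for the potential and for half the gap at once.

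\begin{lemma}[One Step]\label{lem:step}
If $z=(h,x,a)$ and $V_h^*(x)\le f(x)\le q$, then $\phi_h(f)(x)+\Delta_z/2\le\exc_z(q)$.
\end{lemma}
\begin{proof}
If $z\in\Zopt$, then $V_h^*(x)=Q^*(z)$, and the definition of $W_h$ gives $U_h(x)\ge P_zU_{h+1}+\epsilon_z$. If $z\in\Zsub$, then $\phi_h(f)(x)\le f(x)-V_h^*(x)\le q-Q^*(z)-\Delta_z$, while $P_zU_{h+1}+\epsilon_z\le\Delta_z/2$.
\end{proof}

\paragraph{Concentration}
Consider $c$ i.i.d.\ variables in $[0,H]$ with mean $\mu$, standard deviation $\varsigma$, sample mean $\hat\mu$ and unbiased sample variance $\hat\varsigma^2$. Each of the following inequalities fails with probability at most $2e^{-\iota}$:
\begin{equation}\label{eq:conc}
|\hat\mu-\mu|\le\varsigma\sqrt{\frac{2\iota}c}+\frac{H\iota}c,\qquad
|\hat\varsigma-\varsigma|\le2H\sqrt{\frac\iota c}\ \ (c\ge2),\qquad
\big|\sqrt{\hat\mu}-\sqrt\mu\big|\le\sqrt{\frac{H\iota}c}.
\end{equation}
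The first is Bernstein's inequality. The second follows from Theorem~10 of \citet{mp}, by which each one-sided deviation of $\hat\varsigma$ from $\varsigma$ exceeds $H\sqrt{2\iota/(c-1)}$ with probability at most $e^{-\iota}$. The third follows from the relative-entropy form of Hoeffding's bound and $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$.

We generate the transitions by drawing, for each $z$, an infinite i.i.d.\ sequence from $P_z$ whose $j$-th entry is revealed at the $j$-th visit. The history before episode $k$ determines the functions that would be sampled if $z$ were visited in episode $k$. These are at most one reference and at most $L$ increments, all with values in $[0,H]$.

\begin{definition}[Concentration Event]
$\Econc$ is the event that, for all $z$, all $k,c\in[K]$ and each such function, \eqref{eq:conc} holds for the values of the function at the first $c$ entries of the sequence of $z$ not revealed before episode $k$.
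\end{definition}

\begin{lemma}[Concentration and Optimism]\label{lem:conc}
$\Econc$ has probability at least $1-1/T^2$. On this event $Q^k\ge Q^*$ for all $k$, and every candidate of a triple $z$ satisfies $q\ge Q^*(z)$. Moreover, with $R=R_{z,l}$, $d=P_z(R-V_{h+1}^*)$ and $d_u=P_zD_u$,
\begin{align}
0\le\bar\mu_{z,l}-P_zR&\le4\big(\sigma_z+\sqrt{Hd}\big)\sqrt{\iota/n_l}+16H\iota/n_l,\label{eq:base}\\
0\le d_u-\ell_u&\le4\sqrt{H\iota d_u/c_u}.\label{eq:inc}
\end{align}
\end{lemma}
\begin{proof}
Given the history before episode $k$, the unrevealed entries are i.i.d.\ from $P_z$. Since $L\le SAH$, the failure probability is at most $6(L+1)SAHK^2e^{-\iota}\le1/T^2$.

Each mean computed by the algorithm applies one fixed function to consecutive visits, so $\Econc$ covers it. Let $\varsigma$ be the standard deviation of $R$ under $P_z$. The first two inequalities of \eqref{eq:conc}, with $c=n_l/2$, give
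\[
0\le\bar\mu_{z,l}-P_zR\le4\varsigma\sqrt{\iota/n_l}+16H\iota/n_l .
\]
The third gives $(\sqrt{d_u}-2\sqrt{H\iota/c_u})_+^2\le\ell_u\le d_u$, which implies \eqref{eq:inc}.

By \eqref{eq:tele} and \eqref{eq:q}, it follows that $q\ge r_z+P_zG_t$. Each entry of $G_t$ is a past value of the corresponding entry of $V_{h+1}$. Induction over episodes therefore gives $q\ge Q^*(z)$ and $Q^k\ge Q^*$. Finally, $0\le R-V^*_{h+1}\le H$ implies
$\varsigma\le\sigma_z+\sqrt{P_z(R-V^*_{h+1})^2}\le\sigma_z+\sqrt{Hd}$.
\end{proof}

The following lemma is the core of the proof. It passes the total excess of a triple to the next layer, with only an $\cO(1/H)$ weight on the references.

\begin{lemma}[Total Excess of a Triple]\label{lem:triple}
There is an absolute constant $C$ such that, on $\Econc$, every $z=(h,x,a)$ satisfies
\[
\sum_j\exc_z\big(Q^{k_j}(z)\big)\le\sum_jP_z\Big[\phi_{h+1}(V_{h+1}^{k_j})+\frac9H\phi_{h+1}(R_{h+1}^{k_j})\Big]+B_z,
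\qquad B_z=\frac{128\sigma_z^2\iota}{\epsilon_z}+CH^2L^2\Lambda\iota .
\]
\end{lemma}

We derive the theorem from this lemma first and prove the lemma afterwards.

\paragraph{Proof of Theorem~\ref{thm:main}}
Fix $(h,x)$, and let $v_i$ be the value of $V_h(x)$ just before the $i$-th visit to $(h,x)$. At visit $i\ge2$, the last checkpoint was recorded at a visit whose number is a power of two and at least $i/2$. Its value is therefore at most $v_{\lceil i/2\rceil}$. The same holds for $i=1$. Summing over visits and states gives, on every sample path,
\begin{equation}\label{eq:check}
\sum_k\phi_h(R_h^k)(x_h^k)\le2\sum_k\phi_h(V_h^k)(x_h^k).
\end{equation}
For $h=H+1$ both sides are zero.

Let $\Phi_h=\E\sum_k\phi_h(V_h^k)(x_h^k)$ and $\Gamma_h=\E\sum_k\Delta_{z_h^k}$. On $\Econc$, optimism and the greedy choice give $V_h^*(x_h^k)\le V_h^k(x_h^k)=Q^k(z_h^k)$. Lemmas~\ref{lem:step} and~\ref{lem:triple} then yield
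\[
\sum_k\Big[\phi_h(V_h^k)(x_h^k)+\frac{\Delta_{z_h^k}}2\Big]\le\sum_kP_{z_h^k}\Big[\phi_{h+1}(V_{h+1}^k)+\frac9H\phi_{h+1}(R_{h+1}^k)\Big]+\sum_{x,a}B_{(h,x,a)} .
\]
Outside $\Econc$, the left side is at most $2T$ and the right side is non-negative. The functions $V_{h+1}^k$ and $R_{h+1}^k$ are determined before episode $k$. Inside an expectation we may thus replace $P_{z_h^k}$ by evaluation at $x_{h+1}^k$. With \eqref{eq:check}, this gives
\begin{equation}\label{eq:rec}
\Phi_h+\frac{\Gamma_h}2\le\Big(1+\frac{18}H\Big)\Phi_{h+1}+\sum_{x,a}B_{(h,x,a)}+\frac2T .
\end{equation}
Multiply by $(1+18/H)^{h-1}\in[1,e^{18}]$ and sum over $h$. The potentials telescope, with $\Phi_1\ge0$ and $\Phi_{H+1}=0$. By \eqref{eq:decomp},
\[
\E[\regret(K)]=\sum_h\Gamma_h\le\cO\Big(1+\sum_zB_z\Big).
\]
Now $\sigma_z^2/\epsilon_z=4\sigma_z^2/\Delta_z$ on $\Zsub$, and $\sigma_z^2/\epsilon_z\le8W^*/\gapmin$ on $\Zopt$. This proves \eqref{eq:fine}. For \eqref{eq:coarse}, use $\sigma_z^2,W^*\le H^2/4$ and
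\[
L^2\Lambda=L^2\log(2SAH^2L^2)+L^2\log\frac1{L^2\gapmin}\le\cO(L^3)+\frac1{\gapmin}.
\]
\qed

\medskip
Lemma~\ref{lem:triple} is obtained by adding up the following bound over the phases.

\begin{lemma}[Excess in One Phase]\label{lem:phase}
Assume $\Econc$. Fix $z=(h,x,a)$ and a phase $l\ge1$ that $z$ reaches. Let $J$ be the set of visits made in this phase, and let $q_j$ be the candidate computed at visit $j$. Then
\begin{align*}
\sum_{j\in J}\exc_z(q_j)\le{}&\sum_{j\in J}P_z\phi_{h+1}(V_{h+1}^{k_j})+\frac{9n_l}{4H}P_z\phi_{h+1}(R_{z,l})+n_l\Big(4\sigma_z\sqrt{\frac\iota{n_l}}-\frac{\epsilon_z}4\Big)_+\\
&+176H^2L^2\iota\cdot\mathbb I\Big[2^l<\frac{2560H^3L^2}{\gapmin}\Big].
\end{align*}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:phase}}
We drop the indices $z$, $l$ and $h+1$. Let
\[
d=P(R-V^*),\qquad\psi=P\phi(R),\qquad d_u=PD_u,\qquad g_u=P\phi(G_{u^-})-P\phi(G_u).
\]
We have $R=G_0\ge G_1\ge\dots\ge V^*$, so $d_u,g_u\ge0$. The intervals $(u^-,u]$ have at most $L$ different lengths, and intervals of equal length are disjoint. Telescoping gives
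\begin{equation}\label{eq:scales}
\sum_ud_u\le Ld,\qquad\sum_ug_u\le L\psi,\qquad\sum_{u\in\cC(t)}d_u\le d,
\end{equation}
where the first two sums run over all nodes that the clock ever creates.

\emph{Step 1: one visit.} Consider a visit with clock reading $t$. Call $u\in\cC(t)$ \emph{ripe} if $c_u>n/(HL)$. The count $c_u$ is the number of visits so far in this phase with clock reading at least $u$, so it is non-increasing in $u$. The ripe nodes therefore form $\cC(t')$, where $t'$ is the largest ripe node, or $0$ if there is none. Discard the terms $\ell_u\ge0$ of the other nodes, and apply \eqref{eq:inc} and \eqref{eq:tele}:
\begin{equation}\label{eq:three}
q-Q^*\le P(G_{t'}-V^*)+(\bar\mu-PR)+\sum_{u\in\cC(t')}4\sqrt{H\iota d_u/c_u}.
\end{equation}
The first term is at most $P\phi(G_{t'})+PU$. By \eqref{eq:base} and $4\sqrt{Hd\iota/n}\le d/(8H)+32H^2\iota/n$, the second is at most
\[
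4\sigma\sqrt{\iota/n}+\frac d{8H}+\frac{48H^2\iota}n .
\]
The third is at most $d/(8H)+\xi$, where
\[
\xi=\sum_{u\in\cC(t')}\Big(4\sqrt{H\iota d_u/c_u}-\frac d{8HL}\Big)_+ .
\]
Since $d\le\psi+\gapmin/4$ and $\epsilon\ge\gapmin/(8H)$, we have $d/(4H)\le\psi/(4H)+\epsilon/2$. Substituting into \eqref{eq:three} gives
\begin{equation}\label{eq:visit}
\exc(q)\le P\phi(G_{t'})+\frac\psi{4H}+\Big(4\sigma\sqrt{\frac\iota n}-\frac\epsilon4\Big)_++\Big(\frac{48H^2\iota}n+\xi-\frac\epsilon4\Big)_+ .
\end{equation}
The two middle terms are constant during the phase, and $|J|\le n$. It remains to sum the first and last terms. We write $t_j,t_j',\xi_j$ for the quantities at visit $j$.

\emph{Step 2: the first term.} At each visit, $P\phi(G_{t'})-P\phi(G_t)$ is the sum of $g_u$ over the unripe nodes of $\cC(t)$. The count of a node takes the values $1,2,\dots$ at successive visits, so the node is unripe at no more than $n/(HL)$ visits. By \eqref{eq:scales},
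\[
\sum_{j\in J}P\phi(G_{t_j'})\le\sum_{j\in J}P\phi(G_{t_j})+\frac nH\psi .
\]
If $j>n+m$, then $z$ itself advanced the clock at one of its visits $j-m,\dots,j-1$. Hence $G_{t_j}\le F_{t_j}\le V^{k_{j-m}}$, where $j-m\in J$. For the first $m=n/H$ visits of the phase, we use $G_{t_j}\le R$. Altogether,
\begin{equation}\label{eq:lag}
\sum_{j\in J}P\phi(G_{t_j'})\le\sum_{j\in J}P\phi(V^{k_j})+\frac{2n}H\psi .
\end{equation}

\emph{Step 3: the last term.} If $d=0$, then every $\xi_j$ is zero and the two bounds on $\xi_j$ below hold trivially. Otherwise, apply \eqref{eq:clip} to the successive counts of each node, and then \eqref{eq:scales}:
\[
\sum_{j\in J}\xi_j\le\sum_u16H\iota d_u\cdot\frac{8HL}d\le128H^2L^2\iota .
\]
So the last term of \eqref{eq:visit} sums to at most $176H^2L^2\iota$.

For late phases we also need a bound at each visit. The inequality $(a-b)_+\le a^2/(4b)$, ripeness and \eqref{eq:scales} give
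\[
\xi_j\le\sum_{u\in\cC(t_j')}\frac{16H\iota d_u}{c_u}\cdot\frac{2HL}d\le\frac{32H^3L^2\iota}n .
\]
As $n=2^lH\iota$, we get $48H^2\iota/n+\xi_j\le80H^2L^2/2^l$. If $2^l\ge2560H^3L^2/\gapmin$, this is at most $\gapmin/(32H)\le\epsilon/4$, and the last term of \eqref{eq:visit} vanishes throughout the phase. Summing \eqref{eq:visit} over $J$ and using \eqref{eq:lag} completes the proof. \qed

\paragraph{Proof of Lemma~\ref{lem:triple}}
Each of the first $n_1+1\le3H\iota$ visits has excess at most $H$. For a later visit $j$, Lemma~\ref{lem:conc} gives $q_{j-1}\ge0$, so $Q^{k_j}(z)\le q_{j-1}$. It therefore suffices to sum Lemma~\ref{lem:phase} over the phases $l\ge1$ that are reached, and to add $3H^2\iota$.

The first terms sum to at most $\sum_jP_z\phi_{h+1}(V^{k_j}_{h+1})$, because the phases are disjoint.

For the second terms, recall that $R_{z,l}$ is fixed at visit $n_l/2$. Hence $R_{z,l}\le R_{h+1}^{k_j}$ for $j\in(n_l/4,n_l/2]$. These ranges are disjoint for different $l$, and each contains at least $n_l/4$ integers. Thus
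\begin{equation}\label{eq:charge}
\sum_ln_lP_z\phi_{h+1}(R_{z,l})\le4\sum_jP_z\phi_{h+1}(R_{h+1}^{k_j}).
\end{equation}

For the third terms, $1/n_l\le2/i$ whenever $n_l<i\le2n_l$. By \eqref{eq:clip},
\begin{equation}\label{eq:lead}
\sum_ln_l\Big(4\sigma_z\sqrt{\frac\iota{n_l}}-\frac{\epsilon_z}4\Big)_+\le\sum_{i\ge1}\Big(4\sigma_z\sqrt{\frac{2\iota}i}-\frac{\epsilon_z}4\Big)_+\le\frac{128\sigma_z^2\iota}{\epsilon_z}.
\end{equation}

The fourth term is nonzero in at most $\log_2(2560H^3L^2/\gapmin)=\cO(\Lambda)$ phases. \qed

\section{Conclusion and Future Directions}\label{sec:conc}

Model-free algorithms can attain the optimal leading term $H^3SA\log(SAT)/\gapmin$ in episodic tabular MDPs. Two questions are left open by our results.

\paragraph{Additive Term}
Theorem~\ref{thm:main} is not known to be tight when $\gapmin$ is much larger than $1$. We also do not know whether its additive term can be obtained with $\cO(SAH)$ memory.

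\paragraph{Optimal Actions}
Our bounds charge $1/\gapmin$ to every optimal triple. Some term of this kind is unavoidable for optimistic algorithms \citep{sj}. Multi-step bootstrapping pays it only at states with several optimal actions, with a coefficient $H^5$ per triple \citep{xu,fine}. That bound can be smaller than ours on some instances. It would be interesting to combine the two improvements in a model-free algorithm.

\appendix

\section{Proof for UCB-Hoeffding}\label{app:hoeff}

\paragraph{Notations}
Let $\alpha_j=\frac{H+1}{H+j}$ and $b_j=4\sqrt{H^3\log(SAT^2)/j}$. UCB-Hoeffding starts from $\overline Q\equiv H$ and acts greedily with respect to $\overline Q$. At the $j$-th visit to $z=(h,x,a)$, with next state $y_j$, it sets
\begin{equation}\label{eq:hupd}
\overline Q(z)\gets(1-\alpha_j)\overline Q(z)+\alpha_j\big(r_z+V_{h+1}(y_j)+b_j\big)
\end{equation}
and $V_h(x)\gets\min\{H,\max_{a'}\overline Q(h,x,a')\}$.

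The weights $\alpha_j^i=\alpha_i\prod_{i<i'\le j}(1-\alpha_{i'})$ sum to $1$ over $1\le i\le j$. Lemma~4.1 of \citet{jin} gives
\[
b_j\le\sum_{i\le j}\alpha_j^ib_i\le2b_j,\qquad\sum_{i\le j}(\alpha_j^i)^2\le\frac{2H}j,\qquad\sum_{j\ge i}\alpha_j^i=1+\frac1H .
\]
By Hoeffding's inequality, the bound
\begin{equation}\label{eq:hconc}
\Big|\sum_{i\le j}\alpha_j^i\big(V^*_{h+1}(y_i)-P_zV^*_{h+1}\big)\Big|\le b_j
\end{equation}
fails with probability at most $2(SAT^2)^{-16}$ for given $z$ and $j$. So it holds for all $z$ and all $j\le K$ with probability at least $1-1/T^2$.

\begin{lemma}[Clipped Recursion]\label{lem:rec}
Let $f_h^k,g_h^k\ge0$, $f_{H+1}^k=0$ and $\eta_z>0$. Suppose that, whenever $z=z_h^k$ has had $j$ earlier visits, in episodes $k_1,\dots,k_j$,
\[
f_h^k+g_h^k\le\begin{cases}H,&j=0,\\ \sum_{i\le j}\alpha_j^if_{h+1}^{k_i}+(4b_j-\eta_z)_+,&j\ge1.\end{cases}
\]
Then for every $h$,
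\[
\sum_kf_h^k+\sum_{h'\ge h}\sum_kg_{h'}^k\le e\sum_z\big(H+256H^3\iota/\eta_z\big).
\]
\end{lemma}
\begin{proof}
Sum the hypothesis over $k$. Each $f^k_{h+1}$ receives total weight at most $1+1/H$. By \eqref{eq:clip}, the remaining terms add at most $H+256H^3\iota/\eta_z$ for each triple in layer $h$. Unroll over the layers, using $1\le(1+1/H)^i\le e$ for $0\le i\le H$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:hoeff}}
Assume \eqref{eq:hconc}. If $z$ has had $j\ge1$ visits before episode $k$, unrolling \eqref{eq:hupd} gives
\begin{equation}\label{eq:hrec}
0\le\overline Q^k(z)-Q^*(z)-\sum_{i\le j}\alpha_j^i\big(V^{k_i}_{h+1}-V^*_{h+1}\big)(y_i)\le3b_j .
\end{equation}
The left inequality gives optimism by induction.

Delete the terms with denominator $W^*$ from \eqref{eq:U}. Then $U_h$ is constant across states, and Lemma~\ref{lem:step} holds with the same proof. That lemma and \eqref{eq:hrec} verify the hypothesis of Lemma~\ref{lem:rec} for
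\[
f_h^k=\phi_h(V_h^k)(x_h^k),\qquad g_h^k=\Delta_{z_h^k}/2,\qquad\eta_z=\epsilon_z .
\]
Hence $\sum_{k,h}\Delta_{z_h^k}=\cO(\sum_zH^3\iota/\epsilon_z)$, where $\epsilon_z=\Delta_z/4$ on $\Zsub$ and $\epsilon_z=\gapmin/(8H)$ on $\Zopt$. The failure event adds at most $TH/T^2\le1$ to \eqref{eq:decomp}. \qed

\section{Algorithm and Proof for $\cO(SAH)$ Memory}\label{app:strict}

\paragraph{Algorithm}
We keep the greedy rule, the phases, the dated references and the estimate \eqref{eq:mubar} of Algorithm~\ref{alg}. We make three changes.
\begin{enumerate}
\item At every visit, update $\overline Q(z)$ by \eqref{eq:hupd} and set $Q(z)\gets\min\{Q(z),\overline Q(z)\}$. Also update a lower table, initially zero, by
\[
\underline Q(z)\gets(1-\alpha_j)\underline Q(z)+\alpha_j\big(r_z+\underline V_{h+1}(y_j)-b_j\big),
\]
where $\underline V_h(x)=\max_a\underline Q(h,x,a)$ and $\underline V_{H+1}=0$.
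\item Let $w_h^k=(V_h^k-\underline V_h^k)(x_h^k)$. Apart from its initial value, each $(h,x)$ gets a single checkpoint. It records $V_h^k(x)$ at the first visit with $w_h^k\le1/H$. Until then we call the state \emph{unsettled}. States in layer $H+1$ are always settled.
\item There are no clocks or snapshots. Split each phase $l\ge1$ into $H$ blocks of $m_l$ visits. At the end of a block, let $\hat d$ be the mean of $(R_{z,l}-V_{h+1}^{k_j})(y_j)$ over the block, and set $Q(z)\gets\min\{Q(z),q_+\}$, where
\[
q=r_z+\bar\mu_{z,l}-\ell,\qquad\ell=\Big(\sqrt{\hat d}-\sqrt{H\iota/m_l}\Big)_+^2 .
\]
\end{enumerate}
Each triple and each $(h,x)$ now stores $\cO(1)$ numbers.

\begin{lemma}[Few Unsettled Visits]\label{lem:uns}
On every sample path, each layer has $\cO(H^7SA\iota)$ visits to states that are unsettled at the start of the episode.
\end{lemma}
\begin{proof}
We have $w_h^k\le(\overline Q^k-\underline Q^k)(z_h^k)$. The right side equals $H$ if the triple has no earlier visits. After $j\ge1$ visits, it is at most $\sum_i\alpha_j^iw_{h+1}^{k_i}+4b_j$. Apply Lemma~\ref{lem:rec} with
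\[
f_h^k=\Big(w_h^k-\frac{H+1-h}{2H^2}\Big)_+,\qquad g_h^k=0,\qquad\eta_z=\frac1{2H^2}.
\]
It gives $\sum_kf_h^k=\cO(H^6SA\iota)$. Except for at most one visit per state, a visit to an unsettled state has $w_h^k>1/H$, and hence $f_h^k>1/(2H)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:strict}}
In the definition of $\Econc$, replace the increments by the two functions $R_{z,l}-V_{h+1}^k$ and $(R_{z,l}-V^*_{h+1})_+$. Since $L\ge2$, the union bound of Lemma~\ref{lem:conc} still applies. We work on the intersection of this event with \eqref{eq:hconc}, which has probability at least $1-2/T^2$.

\emph{Optimism.} Fix a block of phase $l$ that starts at visit $s$. Drop the indices $z,l,h+1$, and let $d=P(R-V^*)$. Suppose all earlier values are optimistic. Then $R-V^{k_s}\le R-V^{k_j}\le R-V^*$ throughout the block. Since $\ell$ is non-decreasing in $\hat d$, the third inequality of \eqref{eq:conc}, applied to the two outer functions, gives
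\begin{equation}\label{eq:block}
P(R-V^{k_s})-4H\sqrt{d\iota/n}\le\ell\le d .
\end{equation}
Also \eqref{eq:base} holds as before, so $q\ge Q^*$. Together with \eqref{eq:hrec}, this proves optimism by induction. Unrolling the lower table in the same way as \eqref{eq:hrec} shows that $\underline V_h^k\le V_h^*$.

We now have $V_h^*(x_h^k)\le V_h^k(x_h^k)\le\overline Q^k(z_h^k)$. The proof of Theorem~\ref{thm:hoeff} therefore applies and gives the first claim.

\emph{One block.} For the second claim, use $U$ and $\epsilon$ exactly as in \eqref{eq:U}. Let $p_l$ be the $P_z$-probability of the states that were unsettled at the start of the episode in which $R$ was fixed. A settled checkpoint exceeds $V^*$ by at most $1/H$, so $d\le1/H+Hp_l$. By \eqref{eq:base} and \eqref{eq:block},
\begin{align*}
q-Q^*-P(V^{k_s}-V^*)&\le4\sigma\sqrt{\iota/n}+8H\sqrt{d\iota/n}+16H\iota/n\\
&\le8(\sigma+\sqrt H)\sqrt{\iota/n}+p_l/H^2+32H^5\iota/n .
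\end{align*}
The last step uses $8\sqrt{H^3p_l\iota/n}\le p_l/H^2+16H^5\iota/n$. Thus $\exc(q)\le P\phi(V^{k_s})+\zeta_l$, where
\[
\zeta_l=\frac{p_l}{H^2}+\Big(8(\sigma+\sqrt H)\sqrt{\frac\iota{n_l}}-\frac\epsilon2\Big)_++\Big(\frac{32H^5\iota}{n_l}-\frac\epsilon2\Big)_+ .
\]

\emph{One triple.} The first $n_1+m_1\le4H\iota$ visits have total excess at most $4H^2\iota$. For a later visit $j$, use the candidate of the last block completed before it. If that block starts at $s$, its length is at most $s/H$, and the next block is at most twice as long. Hence $s\ge\lceil j/\rho\rceil$ with $\rho=1+3/H$.

Every non-increasing sequence $g\ge0$ satisfies $\sum_{j\le N}g(\lceil j/\rho\rceil)\le\rho\sum_{j\le N}g(j)$. Indeed, this holds for indicators of initial segments of $[N]$, and $g$ is a non-negative combination of them. Apply it to $g(j)=P\phi(V^{k_j})$. The blocks of phase $l$ are used for at most $2n_l$ visits, so
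\[
\sum_j\exc\big(Q^{k_j}(z)\big)\le\Big(1+\frac3H\Big)\sum_jP\phi(V^{k_j})+4H^2\iota+2\sum_ln_l\zeta_l .
\]
As in \eqref{eq:lead}, the second term of $\zeta_l$ contributes
\[
\cO\big((\sigma_z^2+H)\iota/\epsilon_z\big)=\cO\big(H^2\iota/\max\{\Delta_z,\gapmin\}\big).
\]
The third term is nonzero in $\cO(\Lambda)$ phases and contributes $\cO(H^5\Lambda\iota)$. For the first term, let $\chi^k$ be the indicator of the states in layer $h+1$ that are unsettled at the start of episode $k$. It is non-increasing in $k$, so the argument for \eqref{eq:charge} gives $\sum_ln_lp_l\le4\sum_jP_z\chi^{k_j}$.

\emph{All layers.} Sum over the triples of layer $h$, apply Lemma~\ref{lem:step}, and take expectations as in \eqref{eq:rec}. By Lemma~\ref{lem:uns}, $\E\sum_kP_{z_h^k}\chi^k=\cO(H^7SA\iota)$. We obtain
\[
\Phi_h+\frac{\Gamma_h}2\le\Big(1+\frac3H\Big)\Phi_{h+1}+\cO\bigg(\sum_{x,a}\frac{H^2\iota}{\max\{\Delta_{(h,x,a)},\gapmin\}}+H^5SA\Lambda\iota\bigg).
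\]
Multiplying by $(1+3/H)^{h-1}$ and summing over $h$ finishes the proof. \qed

\section{Proof of the Lower Bound}\label{app:lower}

We prove Proposition~\ref{prop:lower} with a waiting construction in the style of \citet{dom}. Let $H_0=\lfloor H/2\rfloor$, $H_1=H-H_0$ and $\theta=\Delta/H_1\le1/4$.

There are two absorbing states, \emph{good} and \emph{bad}, and $S-2$ ordinary states. The initial state cycles through the ordinary states. The reward is $1$ in the good state in layers $h>H_0$, and $0$ elsewhere. After layer $H_0$ the state never changes. In an ordinary state and a layer $h\le H_0$, the transitions are as follows.
\begin{itemize}
\item Each action $a\ne1$ leads to the good state with probability $1/2-\theta$, and otherwise to the bad state.
\item Action $1$ leaves the state unchanged if $h<H_0$. If $h=H_0$, it leads to each absorbing state with probability $1/2$.
\end{itemize}
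There are $(S-2)(A-1)H_0$ sub-optimal triples, each with gap $\theta H_1=\Delta$.

Fix such a triple $z=(h,x,a)$. Let $N_z$ be its number of visits, and let $K_x\ge\lfloor K/(S-2)\rfloor$ be the number of episodes starting at $x$. Form a second MDP by raising the success probability of $z$ to $1/2+\theta$. Write $\mathbb P$ and $\mathbb P'$ for the laws of the interaction in the two MDPs.

In the first MDP, each visit to $z$ costs $\Delta$. In the second, each episode that starts at $x$ and avoids $z$ costs at least $\Delta$. The assumption on the algorithm and Markov's inequality give
\[
\mathbb P(N_z\ge K_x/2)+\mathbb P'(N_z<K_x/2)\le K^{-1+o(1)} .
\]
By the Bretagnolle--Huber inequality, the left side is at least $\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. By the chain rule,
\[
\mathrm{KL}(\mathbb P,\mathbb P')=\E[N_z]\cdot2\theta\log\frac{1+2\theta}{1-2\theta}\le16\theta^2\,\E[N_z].
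\]
Hence $\E[N_z]\ge(1-o(1))\log K/(16\theta^2)$. Summing over the sub-optimal triples gives
\[
\liminf_{K\to\infty}\frac{\E[\regret(K)]}{\log K}\ge\frac{(S-2)(A-1)H_0H_1^2}{16\Delta}=\Omega\Big(\frac{H^3SA}{\gapmin}\Big).
\]
\qed

\end{document}
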